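# A fourth-root law for the burn-in stage of penalized hazards regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage algorithms for penalized Cox regression first locate a strongly convex neighborhood of the true $s$-sparse parameter and then converge geometrically. We determine, up to logarithmic factors, how many rounds the first stage needs. We assume bounded covariates, well-conditioned sparse eigenvalues of the Hessian at the truth, and $n\gg s^2\log p$. In each round, a procedure may compute anything from the covariates already recruited, and it recruits new ones by scoring covariates individually and in parallel. If it may recruit $O(n^4)$ covariates and $p\ge n^5$, with $n$ and $p$ polynomial in $s$, the worst-case number of rounds is $s^{1/4+o(1)}$. The lower bound allows arbitrary scores and uses time-independent binary covariates. The upper bound uses entropy projections with variance caps. Procedures that recruit a covariate only when its partial likelihood gradient exceeds the penalty level are strictly slower. This class includes the TLAMM algorithm started at zero, and with time-dependent covariates its optimal exponent is $1/3$.

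**Keywords**: Cox's proportional hazards model, conditional screening, iteration complexity, localized sparse eigenvalue, lower bound.

## 1 Introduction

Survival studies often record many more covariates than subjects, and only a few covariates affect the hazard. Folded-concave penalties estimate these effects with little bias, but they make the objective nonconvex. Fan, Gong and Sun (2021), henceforth FGS, address this with a two-stage algorithm called TLAMM. A burn-in stage solves a Lasso problem, whose solution lies in an $\ell_1$ ball around $\beta^*$ where the loss is strongly convex in sparse directions. A second stage runs proximal gradient steps on the nonconvex objective.

Their bounds for the two stages are very different. The second stage takes logarithmically many iterations. The first takes $O(R^2\rho_c^2/\varepsilon_1^2)$, where $R$ is a radius, $\rho_c$ is a Lipschitz constant of the gradient, and the tolerance $\varepsilon_1$ is at most the penalty level $\lambda\lesssim1/s$. In sparse linear regression, a logarithmic number of iterations suffices for the whole computation. Can the same be achieved for Cox's model under the localized eigenvalue condition of FGS?

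We show that it cannot, for two broad classes of procedures, and we find the optimal exponent in each class.

1. *Screening procedures* score covariates individually, using any statistic that may depend on the covariates already recruited. If they recruit $o(p/s)$ covariates, they need about $s^{1/4}$ rounds in the worst case (Theorem 1). A new procedure attains this rate and recruits $O(n^4)$ covariates (Theorem 3).
2. *Gradient procedures*, including TLAMM from zero, recruit a covariate only when its partial likelihood gradient exceeds $\lambda$. With time-dependent covariates they need about $s^{1/3}$ rounds (Theorem 2), and this is attainable (Theorem 3).

The hard examples have well-conditioned Hessians near the truth and strong signals. The obstruction comes from nearly immune subjects, who contribute almost nothing to the Hessian at $\beta^*$ but hide the signal from a procedure that has not yet identified them.

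Section 2 defines the two classes and the new algorithm. Section 3 states the eigenvalue condition. Section 4 gives the main results, and Section 5 discusses their scope. Proofs are in the appendix.

**Related Work**: Huang et al. (2013) proved oracle inequalities for the Cox Lasso, and Fan et al. (2018) introduced the LAMM iteration used by FGS. Agarwal, Negahban and Wainwright (2012), Xiao and Zhang (2013), and Wang, Liu and Zhang (2014) obtained logarithmic iteration counts under restricted curvature conditions that hold along the whole trajectory. Iterated and conditional screening for Cox's model were studied by Fan, Feng and Wu (2010) and Hong, Kang and Li (2018).

Hard instances that reveal one link of a chain per round are classical (Nemirovski, 1994; Nesterov, 2004). The closest complexity results we know concern matrix games, where about $\epsilon^{-2/3}$ matrix-vector products are necessary and sufficient (Kornowski and Shamir, 2024; Karmarkar, O'Carroll and Sidford, 2026). Our exponent $1/3$ is analogous, with $\epsilon=s^{-1/2}$. Our instances must in addition be samples from a correctly specified, well-conditioned model.

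Our algorithm borrows totally corrective entropy projections (Warmuth, Liao and Rätsch, 2006), the duality between $\ell_1$ penalties and box constraints (Dudík, Phillips and Schapire, 2007), and the reweighted sampling of Clarkson (1995). The variance caps are what give the exponent $1/4$.

**Notation:** We write $S=\operatorname{supp}(\beta^*)$ and assume $|S|\le s$. The vector $u_A$ agrees with $u$ on $A$ and is zero elsewhere. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$. Positive constants $c,C$ are absolute in the lower bounds. In the upper bounds they depend only on $\rho_*,\rho^*$ of Condition 1.

## 2 Methodology

We observe $n$ independent copies of $(X(\cdot),Z,\delta)$, where $Z$ is the follow-up time and $\delta$ is the failure indicator. The covariates are left-continuous, with $\|X(t)\|_\infty\le1$. The hazard is $\lambda_0(t)\exp\{X(t)^\top\beta^*\}$, and censoring is independent of failure given the covariates. The pairs $(Z_i,\delta_i)$ are the *outcomes*, and the $n$ paths of covariate $j$ form *column* $j$.

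For each failure $i$, let $\mathcal R_i$ be its risk set, and put $d_{il}=X_l(Z_i)-X_i(Z_i)$. The loss and the Lasso objective are

$$
\mathcal L(\beta)=\frac1n\sum_{i:\delta_i=1}\log\sum_{l\in\mathcal R_i}e^{\beta^\top d_{il}},
\qquad F_\mu(\beta)=\mathcal L(\beta)+\mu\|\beta\|_1 .
$$

**Definition 1 (Screening procedure).** Each column carries an independent, identically distributed random seed. In each round the procedure chooses finitely many score functions $\psi$, each with a quota $q$. These choices may depend on the outcomes, on previously recruited columns and their seeds, and on external randomness, but not on column labels.

Each $\psi$ is evaluated on every column together with its seed. The $q$ columns with the largest positive scores are recruited, or all positive ones if there are fewer. Seeds break ties. The *budget* is a bound on the sum of all quotas. The output is supported on the recruited columns.

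This class contains iterated conditional screening, forward selection and working-set methods. It also contains proximal gradient methods that activate a limited number of coordinates.

**Definition 2 (Gradient procedure at level $\lambda$).** Start with $A_0=\emptyset$. In round $t$, choose $\beta_t$ supported on $A_{t-1}$, as any randomized function of the outcomes and the columns in $A_{t-1}$. Set

$$A_t=A_{t-1}\cup\{j:|\nabla_j\mathcal L(\beta_t)|>\lambda\}.$$

After $T$ rounds, the output is supported on $A_T$. There is no budget.

In either stage of TLAMM, a zero coordinate becomes nonzero only if its gradient exceeds $\lambda$ in absolute value. Thus TLAMM from zero is a gradient procedure, with one round per LAMM iteration and free line searches. The same holds for I-LAMM, accelerated proximal gradient, and homotopy over levels at least $\lambda$.

Our algorithm works with *weightings* $w=(w_{il})$, where each $w_{i\cdot}$ is a probability vector on $\mathcal R_i$. Let $w^\beta_{il}\propto e^{\beta^\top d_{il}}$, so that $w^0$ is uniform, and write $w^*=w^{\beta^*}$. Define

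$$
E_wf=\frac1n\sum_{i,l}w_{il}f_{il},\qquad M(w)=E_wd,\qquad
K(w\|w')=E_w\log\frac w{w'},\qquad h(w)=K(w\|w^0).
$$

Then $0\le h\le\log n$ and $M(w^\beta)=\nabla\mathcal L(\beta)$. Substituting the formula for $w^\beta$ gives

$$
h(w)=\mathcal L(0)-\mathcal L(\beta)+\beta^\top M(w)+K(w\|w^\beta). \tag{2.1}
$$

The algorithm uses $s$ and the constants $\rho_*,\rho^*,m$ of Condition 1 below. Put $\mu_0=\rho_*/(216s)$, and let $\mu_\nu=\max(2^{-\nu}\mu_0,\lambda)$, stopping when $\lambda$ is reached. The round counts $T_\nu$ are given in Appendix E, and $T=\sum_\nu T_\nu$.

**Algorithm 1 (Burn-in with variance caps).** Start with $A=\emptyset$ and counters $c_j=0$. For $\mu=\mu_0,\mu_1,\ldots,\lambda$, repeat the following round $T_\nu$ times.

1. Let $w$ minimize $h$ subject to $|M_j(w)|\le\mu$ for $j\in A$, and subject to the caps $E_w(d_Jd_J^\top)\preceq50\rho^*I$ for every earlier batch $J$.
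2. Let $V=\{j:|M_j(w)|>\mu\}$. Increase $c_j$ by one for each $j\in V$.
3. Add to $A$ a new batch $J$, consisting of the $\min(m,|V|)$ members of $V$ with largest $|M_j(w)|$.
4. Add to $A$ a sample of $n^2T$ indices, drawn independently from $\{j:c_j\ge1\}$ with probabilities proportional to $2^{c_j}$. Skip this step if that set is empty.

Output a minimizer $\tilde\beta$ of $F_\lambda$ among vectors supported on $A$. If Step 1 is ever infeasible, output zero.

Step 1 is a convex program in at most $n^2$ variables, which we take to be solved exactly. Algorithm 1 is a screening procedure. Indeed, $c_j$ is a function of column $j$ and earlier weightings. Each draw in Step 4 is the winner for the score $2^{c_j}1\{c_j\ge1\}/e_j$, where $e_j$ is a fresh standard exponential taken from the seed.

If the caps are omitted, (2.1) shows that Step 1 returns $w^\beta$, where $\beta$ minimizes $F_\mu$ on $A$. This *uncapped version* is a gradient procedure at level $\lambda$.

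## 3 Localized Sparse Eigenvalues

Let $H=\nabla^2\mathcal L(\beta^*)$.

**Condition 1.** For constants $0<\rho_*\le\rho^*$ and $m=\lceil1600s\rho^*/\rho_*\rceil$,

$$\rho_*\|u\|_2^2\le u^\top Hu\le\rho^*\|u\|_2^2\qquad\text{whenever }\|u\|_0\le2m .$$

This follows from the localized sparse eigenvalue condition of FGS with their constant $C_1=1600$. We take

$$
5\sqrt{\log(2p)/n}\le\lambda\le\rho_*/(216s). \tag{3.1}
$$

The upper limit is their requirement on $\lambda$ for localization radius $1/6$.

We do not assume their Lipschitz condition with bounded $\rho_c$. Under Condition 1, $H$ has trace at least $\rho_*p$ and rank at most $n^2$. Hence $\rho_c\ge\rho_*p/n^2$, which is unbounded when $p\gg n^2$.

**Proposition 1.** *Suppose Condition 1 holds, $\lambda\le\mu\le\mu_0$, and $\|\nabla\mathcal L(\beta^*)\|_\infty+1/n\le\lambda/2$. Let $z=z'+z''$, with $\|z'\|_2\le\mu\sqrt s$ and $\|z''\|_\infty\le1/n$. Then $F_\mu(\beta)+z^\top\beta$ has a minimizer. Every minimizer $\beta^z$ satisfies*

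$$
\|\beta^z\|_0\le m,\qquad
\|\beta^z-\beta^*\|_2\le\frac{9\mu\sqrt s}{\rho_*},\qquad
\|\beta^z-\beta^*\|_1\le\frac{54\mu s}{\rho_*}\le\frac14 .
$$

*Moreover, the minimizer $\hat\beta_\mu$ of $F_\mu$ satisfies $\|\beta^z-\hat\beta_\mu\|_2\le2\|z\|_2/\rho_*$.*

Our lower bounds are asymptotic, in the following regime.

**Condition 2.** $s\to\infty$, $\ p\ge n$, $\ s^2\log p=o(n)$, and $\log n\le s^{1/10}$.

Call a sequence of models *regular* if it has two properties.

- $\|\beta^*\|_2\le1$ and $s\min_{j\in S}|\beta_j^*|\to\infty$.
- For every fixed $K$, with probability tending to one, all $Ks$-sparse eigenvalues of $\nabla^2\mathcal L(\beta)$ lie between two absolute positive constants, for all $\|\beta-\beta^*\|_1\le1/4$.

A regular sequence satisfies Condition 1 with probability tending to one. Under Condition 2, it also satisfies the eigenvalue and signal conditions of the weak oracle theorem of FGS, for $\lambda\asymp\sqrt{\log p/n}$ and SCAD or MCP with sufficiently small constant concavity.

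## 4 Theoretical Results

### 4.1 Lower Bounds

Say that an output $\tilde\beta$ *fails* if it omits at least half of $S$ and satisfies

$$\|\tilde\beta-\beta^*\|_2\ge c/\sqrt{\log n},\qquad \|\tilde\beta-\beta^*\|_1\ge c\sqrt{s/\log n}.$$

Under Condition 2, such an output lies outside every fixed $\ell_1$ ball around $\beta^*$ for large $s$. Its error is far above the Lasso rate $\sqrt{s\log p/n}=o(s^{-1/2})$.

**Theorem 1 (Arbitrary scores).** *Under Condition 2, there is a regular sequence of Cox models with time-independent covariates in $\{-1,1\}^p$ for which the following holds. Every screening procedure with budget $o(p/s)$ and at most*

$$c\,s^{1/4}/(\log n)^{3/4}$$

*rounds fails with probability tending to one.*

In this example, the active covariates form a chain of blocks. Each covariate is almost exactly independent of the outcomes and of all blocks at least two places before it. A vanishing fraction of nearly immune subjects produces this cancellation.

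**Theorem 2 (Gradient scores).** *Under Condition 2, there is a regular sequence of Cox models with time-dependent covariates for which the following holds. Every gradient procedure at a level $\lambda\ge5\sqrt{\log(2p)/n}$ with at most*

$$c\,s^{1/3}/(\log n)^{5/3}$$

*rounds fails with probability tending to one.*

The level $4\sqrt{2\log(2p/\varepsilon_0)/n}$ in the weak oracle theorem of FGS is covered. For TLAMM from zero, Theorem 2 bounds the total number of iterations in both stages, whatever the step sizes and stopping rules.

### 4.2 Upper Bounds

**Theorem 3.** *Assume (3.1). Outside an event of probability at most $2/p$, the following holds whenever the sample satisfies Condition 1. The output of Algorithm 1 satisfies*

$$
\min_{\xi\in\partial\|\tilde\beta\|_1}\|\nabla\mathcal L(\tilde\beta)+\lambda\xi\|_\infty\le\frac1n,\qquad
\|\tilde\beta\|_0\le m,
$$

$$
\|\tilde\beta-\beta^*\|_2\le\frac{9\lambda\sqrt s}{\rho_*},\qquad
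\|\tilde\beta-\beta^*\|_1\le\frac{54\lambda s}{\rho_*}.
$$

*The algorithm has budget $Cn^4$ and uses at most $Cs^{1/4}(\log n)^2(\log2p)^{1/2}$ rounds. The uncapped version has the same guarantees with at most $Cs^{1/3}(\log n)^2(\log2p)^{2/3}$ rounds.*

The output is a first-stage estimator in the sense of FGS, with $\varepsilon_1=1/n$, so it can initialize their second stage.

The caps help for the following reason. Changing the mean of a bounded variable by $\epsilon$ may cost only $\epsilon^2$ in relative entropy. If its second moment must also become negligible, the cost is of order $\epsilon$. The caps force this larger progress, and Condition 1 keeps the Lasso weighting feasible.

**Corollary 1.** *Assume Condition 2, $n^5\le p\le s^{O(1)}$, and $\lambda=5\sqrt{\log(2p)/n}$. Over regular models, the optimal worst-case number of rounds to reach $\|\tilde\beta-\beta^*\|_1\le1/4$ with probability tending to one is*

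- *$s^{1/4+o(1)}$ for screening procedures with budget $Cn^4$;*
- *$s^{1/3+o(1)}$ for gradient procedures at level $\lambda$.*

This follows from Theorems 1–3, because $n^4=o(p/s)$.

## 5 Discussion

The burn-in bound of FGS can be replaced by a small power of $s$, at the price of solving a convex program on the working set in each round. Within either class of procedures, it cannot be replaced by a logarithm.

The lower bounds count parallel rounds, not arithmetic operations. They do not cover updating a fit sequentially within a pass, or comparing unrecruited columns with one another. Both examples contain subjects with very small relative risks. The first uses covariate-dependent censoring, and the second uses rapidly changing covariates. We have not determined the exact logarithmic factors, or whether the budget in Theorem 3 can be made nearly linear in $s$.

## A Technical Lemmas

**Lemma 1.** *If $\|\beta-\beta^*\|_1\le1/4$, then $w^*/2\le w^\beta\le2w^*$ and $H/2\preceq\nabla^2\mathcal L(\beta)\preceq2H$. Under Condition 1, $\|\beta^*\|_2\le(2+\log n)/\sqrt{\rho_*}$.*

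*Proof.* The ratios $w^\beta_{il}/w^*_{il}$ lie in $[e^{-1/2},e^{1/2}]$. The Hessian is $n^{-1}$ times the sum of the weighted covariance matrices of the risk sets. A variance is the minimum mean squared deviation from a constant, so the same comparison holds for the Hessians.

Next, $\beta^{*\top}H\beta^*\le E_{w^*}(\log w^*)^2$. If $l$ is drawn from $w^*_{i\cdot}$, then $\Pr(-\log w^*_{il}>x)\le\min(1,ne^{-x})$. Integration gives $\beta^{*\top}H\beta^*\le(2+\log n)^2$. ∎

**Lemma 2.** *If $n\ge6$ and $\lambda\ge5\sqrt{\log(2p)/n}$, then with probability at least $1-1/p$,*

$$
\|\nabla\mathcal L(\beta^*)\|_\infty+1/n\le\lambda/2,\qquad
\|E_{w^*}(dd^\top)-2H\|_{\max}\le3\lambda .
$$

*Proof.* Order the failures in time. Given the past and the next failure time, the failing subject is drawn from the risk set with probabilities proportional to $e^{X_l^\top\beta^*}$; compare Huang et al. (2013, Lemma 3.3).

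Put $\bar d_i=\sum_lw^*_{il}d_{il}$, and let $\Sigma_i$ be the weighted covariance of risk set $i$. Then $\bar d_i$ and $\bar d_i\bar d_i^\top-\Sigma_i$ are martingale differences. Their entries have conditional ranges of length at most $2$ and $8$. Their sums, divided by $n$, are $\nabla\mathcal L(\beta^*)$ and $E_{w^*}(dd^\top)-2H$.

Apply the Azuma–Hoeffding inequality at thresholds $2\sqrt{\log(2p)/n}$ and $15\sqrt{\log(2p)/n}$. The union bound is at most $2p(2p)^{-2}+2p^2(2p)^{-7}\le1/p$. ∎

**Lemma 3.** *If $K(w\|w')\le\epsilon$ or $K(w'\|w)\le\epsilon$, then*

$$
|E_wf-E_{w'}f|\le\epsilon\|f\|_\infty+2\sqrt{\epsilon E_{w'}f^2},\qquad
\sqrt{E_wf^2}\le\sqrt{E_{w'}f^2}+\sqrt\epsilon\,\|f\|_\infty .
$$

*Proof.* Relative entropy dominates squared Hellinger distance, so $v=\sqrt w-\sqrt{w'}$ satisfies $n^{-1}\sum v_{il}^2\le\epsilon$. For the first bound, use $w-w'=v^2+2v\sqrt{w'}$ and Cauchy–Schwarz. The second is the triangle inequality. ∎

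**Lemma 4.** *Fix data for which Step 1 of Algorithm 1 is always feasible. With probability at least $1-1/p$, every counter stays at most $\ell:=\log_2(6p^2)$.*

*Proof.* We use the sampling argument of Gärtner and Welzl (2001) and Calafiore and Campi (2005). Condition on everything before Step 4. Let $\pi$ be its sampling distribution, and put $N=n^2T$. Consider the next minimization with $N+1$ independent sampled constraints. Call a constraint essential if its removal lowers the optimal value.

At most $n^2$ constraints are essential. To see this, take the convex set of weightings that satisfy the unsampled constraints and have value below the optimum. It does not meet the intersection of the sampled constraints. By Helly's theorem, at most $n^2$ of them already exclude it, and these must include every essential one.

By strict convexity, a constraint violated by the solution for the other $N$ is essential. Symmetry therefore gives $\mathbb E\,\pi(V)\le n^2/(N+1)\le1/T$ for the next violated set $V$.

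The potential $\Pi=\sum_j2^{\max(c_j,1)}$ starts at $2p$. It is unchanged while all counters are at most one, and it increases by at most $\pi(V)\Pi$ per round. Its final expectation is therefore at most $2ep$. Markov's inequality finishes the proof. ∎

## B Proof of Proposition 1

We adapt the cone and sparsity arguments of Bickel, Ritov and Tsybakov (2009) and Zhang and Huang (2008).

First minimize over the ball $\|\beta-\beta^*\|_1\le1/4$. Let $u$ be the error of any minimizer, and write $\|u\|_H^2=u^\top Hu$. First-order optimality and Lemma 1 give

$$
\tfrac12\|u\|_H^2
\le\tfrac\mu2\|u\|_1+\mu\sqrt s\|u\|_2+\mu\|u_S\|_1-\mu\|u_{S^c}\|_1
\le\tfrac52\mu\sqrt s\|u\|_2-\tfrac\mu2\|u_{S^c}\|_1 .
$$

Thus $\|u_{S^c}\|_1\le5\sqrt s\|u\|_2$. Split $S^c$ into blocks of size $m$ in decreasing order of $|u_j|$, and join the first block to $S$. The $\ell_2$ norms of the remaining blocks sum to at most $\|u_{S^c}\|_1/\sqrt m$. Hence

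$$
\|u\|_H\ge\sqrt{\rho_*}\|u\|_2-2\sqrt{\rho^*/m}\,\|u_{S^c}\|_1\ge\tfrac34\sqrt{\rho_*}\|u\|_2 .
$$

It follows that

$$
\|u\|_H\le\tfrac{20}3\mu\sqrt{s/\rho_*},\qquad
\|u\|_2\le\tfrac{80}9\mu\sqrt s/\rho_*,\qquad
\|u\|_1\le6\sqrt s\|u\|_2<54\mu s/\rho_* .
$$

All minimizers over the ball are therefore interior. By convexity, they are exactly the global minimizers.

Write $\nabla\mathcal L(\beta^z)-\nabla\mathcal L(\beta^*)=\bar Hu$, where $0\preceq\bar H\preceq2H$. On the support of $\beta^z$, optimality gives $|(\bar Hu)_j+z'_j|\ge\mu/2$. If the support had $m$ or more elements, then

$$
\tfrac\mu2\sqrt m\le\mu\sqrt s+2\sqrt{\rho^*}\|u\|_H\le\tfrac{43}3\mu\sqrt{s\rho^*/\rho_*},
$$

which contradicts the definition of $m$.

Finally, $v=\beta^z-\hat\beta_\mu$ is $2m$-sparse. Lemma 1 and monotonicity of the subdifferential give $\rho_*\|v\|_2^2/2\le-z^\top v$. This proves the last claim. ∎

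## C Proof of Theorem 1

### C.1 Ingredients shared by both examples

Given an integer $k$, put

$$\sigma^2=\frac1{40\log n},\qquad g=\lfloor s/k\rfloor,\qquad b=\frac{\sigma}{k\sqrt s}.$$

Take disjoint blocks $S_1,\ldots,S_k$ of size $g$, and write $S_{\le t}$ for the union of the first $t$. Set $\beta_j^*=b_t:=(k+1-t)b$ on $S_t$. All other coordinates are zero and are called *null*.

In both examples $k\to\infty$ and $k=o(s)$, so $\sigma^2/6\le\|\beta^*\|_2^2\le\sigma^2$ for large $s$. Summing over the last $k/2$ blocks shows that every output supported on $S_{\le k/2}$ and the null coordinates fails.

If $W$ has independent sign coordinates with $|\mathbb EW_j|\le|\beta_j^*|$, Hoeffding's inequality gives

$$
\Pr(|W^\top\beta^*|>1)\le2e^{-(1-\sigma^2)^2/(2\sigma^2)}\le2n^{-10}. \tag{C.1}
$$

Each member of a risk set will have a latent state, *susceptible* or *immune*. Let $\tilde H$ be $n^{-1}$ times the sum, over failures, of the unweighted covariance matrices of the susceptible members.

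**Lemma 5.** *The eigenvalue requirement for regularity holds if, with probability tending to one:*

1. *every risk set has a susceptible member, and all such members satisfy $|X^\top\beta^*|\le1$;*
2. *the immune members of each risk set have total relative risk $\sum e^{X^\top\beta^*}\le n^{-5}$;*
3. *$\|\tilde H-\gamma I\|_{\max}=o(1/s)$ for some $\gamma\in[c,1]$.*

*Proof.* Deleting the immune members changes $H$ by $O(n^{-5})$ entrywise. The remaining weights are within a factor $e^2$ of uniform, so the resulting matrix lies between $e^{-2}\tilde H$ and $e^2\tilde H$. An entrywise error $o(1/s)$ changes $Ks$-sparse eigenvalues by $o(1)$. Lemma 1 extends the bounds to the ball. ∎

### C.2 The model

Take $k=\lfloor s^{1/4}/(9\log^{3/4}n)\rfloor$. Then $gb\ge12\log n$ for large $s$, and in particular $sb\to\infty$. Put $\theta_t=\tanh b_t$.

The covariate law $P$ is a mixture of laws $P_0,\ldots,P_{k-1}$, each with independent sign coordinates. Null coordinates are uniform in every component. Under the susceptible law $P_0$, coordinates in $S_t$ have mean $-\theta_t$. Under the immune law $P_a$, $a\ge1$, they have mean

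$$
\begin{cases}
-\theta_t,&t<a,\\
-1,&t=a,\\
+1,&t=a+1,\\
0,&t>a+1.
\end{cases}
$$

The mixture weights are proportional to $\pi_a$, where $\pi_0=1$, $\pi_k=0$, and

$$
\pi_{t-1}=\pi_t+\theta_t\Big(1+\sum_{a>t}\pi_a\Big),\qquad t=k,\ldots,2. \tag{C.2}
$$

These weights are nonnegative. Their immune total $\Sigma$ satisfies $\Sigma\le k^2\theta_1(1+\Sigma)$. Since $k^2\theta_1\le k^2\sigma/\sqrt s\to0$, the immune fraction tends to zero.

The failure hazard is $\chi(X)=e^{X^\top\beta^*-1}$. The censoring hazard is $(1-\chi(X))_+$, and follow-up ends at time $1$.

Let $Q$ be uniform on $\{-1,1\}^p$. Then $P_0\propto e^{-x^\top\beta^*}Q$. For $a\ge1$, the two deterministic blocks contribute $-gb$ to $X^\top\beta^*$, so

$$\mathbb E_{P_a}e^{X^\top\beta^*}\le e^{\sigma^2/2-gb}\le n^{-10}.$$

Consequently, as measures,

$$
\chi P=\alpha Q+\text{a nonnegative measure of mass at most }n^{-10},\qquad \alpha\le1. \tag{C.3}
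$$

### C.3 Regularity

Properties 1 and 2 of Lemma 5 follow from (C.1), Markov's inequality, and the risk set sizes found next.

Represent the exit time of subject $i$ as $e_i/\max\{1,\chi(X_i)\}$, where the $e_i$ are standard exponentials independent of the covariates. With probability tending to one, all $\chi(X_i)\le1$. Every risk set is then one of $n$ sets determined by the $e_i$, and it contains at least $n/4$ susceptible subjects.

Given the $e_i$ and the states, susceptible covariates are independent draws from $P_0$. Apply Hoeffding's inequality and a union bound over these sets. Each unweighted covariance equals $I$ up to an entrywise error $O(\sqrt{\log p/n}+\sigma^2/s)=o(1/s)$. There are at least $cn$ failures with probability tending to one, which gives property 3.

### C.4 Independence along the chain

Fix $\tau\ge2$ and $j\in S_\tau$, and put $U=X_{S_{\le\tau-2}}$. Components $a\le\tau-2$ give $X_j$ conditional mean zero given $U$. Component $0$ and components $a\ge\tau-1$ all give $U$ the same law. Their weighted means of $X_j$ sum to

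$$\pi_{\tau-1}-\pi_\tau-\theta_\tau\Big(1+\sum_{a>\tau}\pi_a\Big)=0$$

by (C.2). Hence $\mathbb E_P(X_j\mid U)=0$. Also $\mathbb E_Q(X_j\mid U)=0$.

Let $\varphi(Z,\delta,U)$ be bounded by one. When $\chi(X)\le1$, the exit time is standard exponential, and an exit is a failure with probability $\chi(X)$. On this event,

$$\mathbb E(\varphi\mid X)=\varphi_0(U)+\chi(X)\varphi_1(U),\qquad |\varphi_0|\le1,\quad|\varphi_1|\le2 .$$

Off this event the two sides differ by at most $4\chi(X)$. By (C.1) and (C.3), $\mathbb E[\chi1\{\chi>1\}]\le3n^{-10}$. The two conditional mean identities and (C.3) now give $|\mathbb E(X_j\varphi)|\le Cn^{-10}$.

Since $X_j$ is a sign, the law of $(X_j,Z,\delta,U)$ is within total variation distance $Cn^{-10}$ of the law in which $X_j$ is uniform and independent of the rest. Thus, jointly with the outcomes, $S_{\le\tau-2}$ and the null columns, column $j$ can be replaced by a new null column at total variation cost $Cn^{-9}$.

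### C.5 At most one block per round

Let the budget be $\mathcal B$. For $j\in S_\tau$ with $\tau\ge2$, consider an auxiliary run with the same seeds and randomness. Its only columns are the null columns, $S_{\le\tau-2}$, and $j$. By C.4 and exchangeability of null columns, it recruits $j$ with probability at most

$$\mathcal B/(p-s)+Cn^{-9}.$$

Suppose the actual run recruits a column from some $S_\tau$ in a round $t<\tau$. Take the first such round and such a column $j$. All earlier recruits are null or lie in $S_{\le t-1}\subseteq S_{\le\tau-2}$.

Deleting competitors that did not win leaves the winners unchanged. So the auxiliary run for $j$ agrees with the actual run before round $t$. In round $t$ it uses the same scores with fewer competitors, and it also recruits $j$.

The probability of any premature recruitment is therefore at most $s\mathcal B/(p-s)+Csn^{-9}=o(1)$. If there is none, the output after at most $k/2$ rounds fails by C.1. ∎

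## D Proof of Theorem 2

### D.1 The model

Use the coefficients of C.1 with $k=\lfloor(s/\log^2n)^{1/3}/30\rfloor$, and put $\eta=gb/4$. Under Condition 2, $\eta\to0$, and for large $s$,

$$40\log n\le k\eta^2\le45\log n .$$

Thus $sb\ge4k\eta\to\infty$. Set $T=\lfloor1/(8\eta^2)\rfloor$. Then $T\asymp s^{1/3}/\log^{5/3}n$ and $T\le k/2$.

Let $Q$ be the law of $W/2$, where $W$ is a uniform sign vector. The susceptible law is $P_0\propto e^{-x^\top\beta^*}Q$.

The immune law $P_1$ is that of $(W+\zeta)/2$. Here $\zeta_j=(\xi_t-\xi_{t-1})/2$ on $S_t$, and $\zeta_j=0$ on null coordinates. The variables $\xi_1,\ldots,\xi_k$ are independent signs with mean $-\tanh\eta$, independent of $W$, and $\xi_0=0$. Summation by parts gives $\zeta^\top\beta^*/2=\eta\sum_t\xi_t$. Therefore

$$
\mathbb E_{P_1}e^{X^\top\beta^*}\le e^{\sigma^2}(\cosh\eta)^{-k}\le n^{-10}. \tag{D.1}
$$

Let $P=n^{-1}P_0+(1-n^{-1})P_1$. Divide $(0,1]$ into left-open intervals of length $n^{-10}$. Each subject receives an independent draw from $P$ in each interval. The baseline hazard is $n$, and censoring occurs only at time $1$.

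### D.2 Conditional law and regularity

The failure probability per interval is $(1+o(1))n^{-10}$. With probability tending to one, there are at least $n/2$ failures, no two failures share an interval, and each risk set has at least $n/3$ members other than the failing subject. Call these other members *controls*, and condition on such outcomes.

The draws for different subjects and intervals remain independent. A control has law proportional to $\exp(-n^{-9}e^{x^\top\beta^*})P$, which is within $O(n^{-10})$ of $P$ in total variation. A failing subject has law proportional to

$$e^{x^\top\beta^*}\exp(-nve^{x^\top\beta^*})P,\qquad\text{for some }0\le v\le n^{-10}.$$

By (D.1), this is within $O(n^{-9})$ of being susceptible with law $Q$.

At total cost $O(n^{-8})$, we may therefore assume that all failing subjects have law $Q$ and all controls have law $P$, independently. Draws that do not enter $\mathcal L$ are independent of these, and we treat them as external randomness.

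Let $\nu_i$ count the susceptible controls in risk set $i$. Then $\mathbb E\nu_i\le1$ and $\Pr(\nu_i\ge1)\ge1-e^{-1/3}$. Given $\nu_i$, the unweighted covariance of the susceptible members has expectation

$$\frac{\nu_i}{4(\nu_i+1)}I+O(\sigma^2/s)$$

entrywise. These matrices are independent and have bounded entries. Hoeffding's inequality gives property 3 of Lemma 5. Properties 1 and 2 follow from (C.1), (D.1) and Markov's inequality. The model is regular.

### D.3 Susceptible controls receive little weight

Let $\omega(\beta)=E_{w^\beta}1\{\text{susceptible control}\}$. We claim that

$$
\mathbb E\sup_{\operatorname{supp}\beta\subseteq S_{\le T}}\omega(\beta)\le C\sqrt{s\log n/n}. \tag{D.2}
$$

Let $I_i(\beta)$ indicate that some susceptible control in risk set $i$ has fewer than $\sqrt n$ other controls with $X^\top\beta$ at least as large as its own. If $I_i(\beta)=0$, each susceptible control has weight at most $n^{-1/2}$. Hence

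$$\omega(\beta)\le\frac1n\sum_i\{I_i(\beta)+\nu_i/\sqrt n\}.$$

Fix $\beta$ supported on $S_{\le T}$. By Pinsker's inequality, $(\xi_1,\ldots,\xi_T)$ is within total variation distance $\sqrt{T\eta^2/2}\le1/4$ of uniform. Under the uniform law, $\zeta^\top\beta$ is symmetric. So $P_1(\zeta^\top\beta\ge0)\ge1/4$.

Consider a given susceptible control. Except with probability $e^{-cn}$, at least $n/20$ other controls are immune with $\zeta^\top\beta\ge0$. If the given control had law $Q$, its $W$ would be exchangeable with theirs. Its probability of having fewer than $\sqrt n$ controls at or above it would then be at most $C/\sqrt n$.

The same bound holds under $P_0$, by (C.1) and because $P_0\le eQ$ on $\{x^\top\beta^*\ge-1\}$. Since $\mathbb E\nu_i\le1$, we obtain $\mathbb EI_i(\beta)\le C/\sqrt n$.

The vector $(I_i(\beta))_i$ is determined by the signs of at most $n^3$ linear forms in at most $s$ variables. It therefore takes at most $(Cn^3)^s$ values as $\beta$ varies. Symmetrization and the maximal inequality for finitely many Rademacher sums give

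$$\mathbb E\sup_\beta\frac1n\sum_i\{I_i(\beta)-\mathbb EI_i(\beta)\}\le C\sqrt{s\log n/n}.$$

This proves (D.2).

### D.4 At most one block per round

Consider a restricted run that may recruit only from $S_{\le t}$ in round $t$. Let $\mathcal F_t$ be generated by the outcomes, the external randomness, all states, and all variables $\xi_1,\ldots,\xi_t$ and $W_{S_{\le t}}$. In the restricted run, $\beta_t$ is $\mathcal F_{t-1}$-measurable and supported on $S_{\le t-1}$.

Fix $j\notin S_{\le t}$ and condition on $\mathcal F_{t-1}$. Coordinate $j$ has mean zero for failing subjects. It also has mean zero for immune controls, because $\zeta_j$ is either zero or half the difference of two identically distributed unrevealed signs. For susceptible controls, its mean has absolute value at most $\sigma/\sqrt s$. Consequently,

$$
\big|\mathbb E\{\nabla_j\mathcal L(\beta_t)\mid\mathcal F_{t-1}\}\big|
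\le\frac\sigma{\sqrt s}\sup_{\operatorname{supp}\beta\subseteq S_{\le T}}\omega(\beta)=O_P(n^{-1/2}),
$$

uniformly in $j$ and $t\le T$, by (D.2).

The contributions of different failures to $n\nabla_j\mathcal L(\beta_t)$ are conditionally independent and lie in $[-2,2]$. By Hoeffding's inequality, $\nabla_j\mathcal L(\beta_t)$ deviates from its conditional mean by more than $4\sqrt{\log(2p)/n}$ with probability at most $2(2p)^{-2}$.

A union bound over at most $Tp$ pairs shows that, with probability tending to one, none of these gradients exceeds $\lambda$. The actual run then coincides with the restricted run. Its output is supported on $S_{\le T}$ and fails by C.1. ∎

## E Proof of Theorem 3

Work on the event of Lemma 2, and assume Condition 1. Put $\rho=50\rho^*$. For an $m$-sparse vector $u$,

$$E_{w^*}(u^\top d)^2\le(2\rho^*+3\lambda m)\|u\|_2^2\le25\rho^*\|u\|_2^2 .$$

By Lemma 1,

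$$
E_{w^\beta}(u^\top d)^2\le\rho\|u\|_2^2\qquad\text{if }\|u\|_0\le m\text{ and }\|\beta-\beta^*\|_1\le1/4. \tag{E.1}
$$

By Proposition 1, the Lasso weighting $w^{\hat\beta_\mu}$ therefore satisfies every constraint that the algorithm can impose at level $\mu$. Lemma 4 applies, and we also work on its event. The total excluded probability is at most $2/p$.

### E.1 The entropy gap controls the missing coefficients

Fix a level $\mu$, and write $\hat\beta=\hat\beta_\mu$ and $\hat w=w^{\hat\beta}$. Let $A_t$ be the working set before round $t$ of this level, and let $w_t$ be the corresponding solution of Step 1. Define these also after the last round, using the same $\mu$. Put

$$
\Delta_t=h(\hat w)-h(w_t),\qquad \epsilon_t=\Delta_t-\Delta_{t+1},\qquad r_t=\|\hat\beta_{A_t^c}\|_2 .
$$

Then $0\le\Delta_t\le\log n$. The minimizer $w_t$ of relative entropy over a convex set satisfies $K(w\|w_t)\le h(w)-h(w_t)$ for every $w$ in that set (Csiszár, 1975). The feasible sets decrease, so

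$$
K(w_{t+1}\|w_t)\le\epsilon_t,\qquad K(\hat w\|w_t)\le\Delta_t. \tag{E.2}
$$

Suppose that $r_t\le\Gamma\mu\sqrt s$ at the start of the level, where $\Gamma\ge1$. We claim that throughout the level,

$$
\|\hat\beta_{A_t^c}\|_1\le C\Gamma,\qquad r_t^2\le C\Gamma\Delta_t. \tag{E.3}
$$

The first bound follows from $\|\hat\beta\|_0\le m$ and $\mu\le\mu_0$. For the second, assume $r_t>0$ and take

$$z=\tau\hat\beta_{A_t^c}/r_t,\qquad \tau=\min(\rho_*r_t/4,\ \mu\sqrt s).$$

Let $\beta^z$ be as in Proposition 1. Since $z$ vanishes on $A_t$, optimality and (E.1) show that $w^{\beta^z}$ is feasible in Step 1. By (2.1) and optimality,

$$h(w^{\beta^z})=\mathcal L(0)-F_\mu(\beta^z)-z^\top\beta^z,\qquad h(\hat w)=\mathcal L(0)-F_\mu(\hat\beta).$$

Therefore

$$
\Delta_t\ge F_\mu(\beta^z)-F_\mu(\hat\beta)+z^\top\beta^z
\ge\tau r_t-2\tau^2/\rho_*\ge\tau r_t/2 .
$$

Since $\tau\ge r_t\min(\rho_*/4,1/\Gamma)$, this proves (E.3).

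### E.2 Progress in one round

Let $V_t$ and $J_t$ be the violated set and the batch in round $t$. Put $B_t=\|\hat\beta_{V_t}\|_1$ and $a_t=\|\hat\beta_{V_t}\|_2$. By (2.1),

$$
\Delta_t\le-\mu\|\hat\beta\|_1-\hat\beta^\top M(w_t)
\le\sum_{j\in V_t}|\hat\beta_j|\,\{|M_j(w_t)|-\mu\}.
$$

The vector $\hat\beta_{V_t}$ has at most $|J_t|$ nonzero entries, and $J_t$ contains the largest violations. Move these entries to distinct positions in $J_t$ without decreasing the last sum, and give them the signs of $M(w_t)$. This produces $u$ supported on $J_t$, with $\|u\|_1=B_t$ and $\|u\|_2=a_t$. Since $w_{t+1}$ satisfies the constraints on $J_t$,

$$
\Delta_t\le u^\top M(w_t)-\mu\|u\|_1\le u^\top\{M(w_t)-M(w_{t+1})\}.
$$

Apply Lemma 3 and (E.2) to $f=u^\top d$, for which $\|f\|_\infty\le2B_t$. With caps, $E_{w_{t+1}}f^2\le\rho a_t^2$. Hence

$$
\Delta_t\le2B_t\epsilon_t+2a_t\sqrt{\rho\epsilon_t}. \tag{E.4}
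$$

Without caps, (E.1), (E.2) and Lemma 3 give $\sqrt{E_{w_{t+1}}f^2}\le\sqrt\rho\,a_t+2B_t\sqrt{\Delta_t}$. Since $\epsilon_t\le\Delta_t$, we obtain instead

$$
\Delta_t\le6B_t\sqrt{\epsilon_t\Delta_t}+2a_t\sqrt{\rho\epsilon_t}. \tag{E.5}
$$

### E.3 Rounds needed to halve the gap

Start at a round $t_0$ with gap $\Delta>0$. Consider the rounds $t\ge t_0$ of this level for which $\Delta_t>\Delta/2$. Each $V_t$ lies in $A_{t_0}^c$, and each coordinate lies in at most $\ell$ of these sets by Lemma 4. Thus (E.3) gives

$$
\sum_t\epsilon_t\le\Delta,\qquad \sum_tB_t\le C\ell\Gamma,\qquad \sum_ta_t^2\le C\ell\Gamma\Delta .
$$

With caps, (E.4) shows that each such round has $B_t\epsilon_t\ge\Delta/8$ or $a_t\sqrt{\rho\epsilon_t}\ge\Delta/8$. By Cauchy–Schwarz,

$$
\sum_t\sqrt{B_t\epsilon_t}\le C\sqrt{\ell\Gamma\Delta},\qquad
\sum_ta_t\sqrt{\epsilon_t}\le C\Delta\sqrt{\ell\Gamma}.
$$

There are therefore at most $C(\ell\Gamma)^{1/2}$ such rounds.

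Without caps, (E.5) replaces the first alternative by $B_t^2\epsilon_t\ge\Delta/576$. Hölder's inequality gives

$$\sum_t(B_t^2\epsilon_t)^{1/3}\le C(\ell\Gamma)^{2/3}\Delta^{1/3},$$

so there are at most $C(\ell\Gamma)^{2/3}$ such rounds.

Write $\gamma=1/2$ with caps and $\gamma=2/3$ without them. If $\Gamma\le Cn$, then $C\log n$ halvings and (E.3) give

$$
\|\hat\beta_{A^c}\|_1\le\sqrt m\,\|\hat\beta_{A^c}\|_2\le n^{-3} \tag{E.6}
$$

within $C(\ell\Gamma)^\gamma\log n$ rounds.

### E.4 Completion

At the first level, Lemma 1 and Proposition 1 allow $\Gamma=C\sqrt s\log n$. At each later level, (E.6) and

$$\|\hat\beta_{\mu_\nu}-\hat\beta_{\mu_{\nu-1}}\|_2\le27\mu_\nu\sqrt s/\rho_*$$

allow $\Gamma=C$. We may therefore choose

$$
T_0=\lceil C(\ell\sqrt s\log n)^\gamma\log n\rceil,\qquad
T_\nu=\lceil C\ell^\gamma\log n\rceil\quad(\nu\ge1).
$$

There are at most $C\log n$ levels, so $T\le Cs^{\gamma/2}(\log2p)^\gamma(\log n)^2$. Condition (3.1) implies $s^2\log(2p)\le Cn$. The budget $T(m+n^2T)$ is therefore at most $Cn^4$.

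At the final level, $\|\nabla\mathcal L\|_\infty\le2$ and (E.6) give

$$
F_\lambda(\tilde\beta)-F_\lambda(\hat\beta)\le F_\lambda(\hat\beta_A)-F_\lambda(\hat\beta)\le2n^{-3}.
$$

Every diagonal entry of the Hessian is at most one. For $j\notin A$, a step in coordinate $j$ would thus lower $F_\lambda$ by at least $(|\nabla_j\mathcal L(\tilde\beta)|-\lambda)_+^2/2$. It follows that

$$(|\nabla_j\mathcal L(\tilde\beta)|-\lambda)_+\le2n^{-3/2}\le1/n .$$

The optimality conditions hold exactly on $A$, which proves the first claim of the theorem. Consequently $\tilde\beta$ minimizes $F_\lambda(\beta)+z^\top\beta$ for some $z$ with $\|z\|_\infty\le1/n$. Proposition 1 gives the sparsity and error bounds. ∎
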